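# On Cascades in Networks of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many players of a zero-sum polymatrix game must revise their strategies when the game on one edge changes, if everybody is to stay within $\epsilon$ of a best response. For a single change the answer is $\Theta(1/\epsilon^2)$, however large the network. For a long sequence of changes it grows with the number $n$ of players, as the square of the logarithm: $O(\epsilon^{-2}\log^2 n)$ revisions per change suffice on average, and this is optimal for $n^{-1/3}\le\epsilon\le(\log\log n)^{-12}$. For small constant $\epsilon$ and two actions per player the answer is $(\log n)^{2-\epsilon^{\Theta(1)}}$. As a consequence, an approximate equilibrium of a bounded-degree network can be maintained in polylogarithmic amortized time per change.

## 1 Introduction

In 2009, Daskalakis and Papadimitriou showed that the minmax theorem survives on a network [11]. If the nodes of a graph are players, each edge is a zero-sum game, and each player uses one strategy against all her neighbors, then a Nash equilibrium can be found by linear programming. The linear program involves the whole network at once, and nothing in it suggests that its solution will stay put when one rivalry begins or ends. In this paper we determine how much of an equilibrium must be rebuilt when the network changes.

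*Cascades.* The question is a familiar one when the edges are coordination games [16]. Suppose that two neighbors on a path are rewarded whenever both adopt a new technology. It is an equilibrium for nobody to adopt; but if the first player is subsidized, then everybody must follow. Such cascades are large, but they are rare. If we start from the empty network and let players switch only to gain more than $\epsilon$, then a potential function shows that there are $O(1/\epsilon)$ switches per change on average.

Are there cascades among competitors? For exact equilibria, there are. Two players engaged in matching pennies can be made to copy a neighbor's mixed strategy at half the amplitude, and each copy can drive four more, so one change can reach the entire network. The signal fades, however, and if the players tolerate a loss of $\epsilon$, then it disturbs only about $1/\epsilon^2$ of them. We shall see that no single change does more damage than this.

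One might now expect $O(1/\epsilon^2)$ revisions per change in the long run too. But each repair uses up some of the players' tolerance, and there is no potential function to appeal to. Our main result (Theorem 2) is that *the long-run cost of keeping a network of competitors in approximate equilibrium is about $\epsilon^{-2}\log^2 n$ revisions per change.* The upper bound is achieved online, for all degrees and all numbers of actions. The lower bound holds with two actions per player and degrees independent of $n$, even if all changes are announced in advance. Competition thus behaves in the opposite way from coordination: one shock to an equilibrium has bounded cost, while the average cost of many shocks is unbounded.

We state the main result and prove the upper bounds in Section 2, and we prove the lower bound in Section 3. In Section 4 we derive the tight bound for one shock (Theorem 3) and a fast dynamic algorithm (Theorem 4).

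*Related work.* Zero-sum networks go back to Bregman and Fokin [6], and the results of [11] were extended in [7, 8]. Ao, Cen and Chi [2] give learning dynamics whose number of rounds depends only logarithmically on $n$. Rerunning any of these methods after a change may revise all $n$ strategies. Work on time-varying games [1, 12] bounds the error of learning dynamics in terms of how far the equilibria travel, or, in [1], the most favorable approximate equilibria. There the amount of travel is a parameter, whereas here it is what we want to determine. Parise and Ozdaglar [17] study the sensitivity of monotone network games; our Lemma 1 is a monotonicity estimate in that tradition. The number of revisions is known as *recourse* in dynamic algorithms (see [5] for packing and covering problems). We know of no earlier nontrivial bounds on it for zero-sum networks.

Several of our tools are borrowed. The binary schedule of repairs is that of Bentley and Saxe [4] and of the Rademacher–Menshov theorem [14]; Lee and Vempala [15] use it to track a slowly moving vector. Our lower bound is inspired by the classical proof that the Rademacher–Menshov theorem is sharp. Simulating circuits by games is standard [10], but the usual gadgets are not zero-sum. We rely instead on the link between layered nonexpansive maps and monotone operators [9, 19]. That an $\ell_1$ penalty keeps an iterative method local was observed for graph clustering in [13].

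*Definitions.* There are $n\ge2$ players, each with at most $m$ actions. A *network* is a block matrix $A=(A^{u,v})$ with $A^{u,u}=0$ and $A^{v,u}=-(A^{u,v})^{\mathrm T}$; its edges are the pairs with $A^{u,v}\neq0$. Under a profile $x=(x_u)_u$ of mixed strategies, the vector $(Ax)_u$ lists the payoffs of the actions of $u$. Let $|A^{u,v}|$, the *stakes* of the edge, be the largest absolute value of an entry. We normalize so that $\sum_v|A^{u,v}|\le1$ for all $u$. Then every vector $y$ satisfies

$$y^{\mathrm T}Ay=0,\qquad \|(Ay)_u\|_\infty\le\max_v\|y_v\|_1,\qquad \sum_u\|(Ay)_u\|_\infty\le\|y\|_1. \tag{1}$$

Following [11], we call $x$ an *$\epsilon$-Nash equilibrium* if every action in use is within $\epsilon$ of a best response. It is an *$\epsilon$-approximate Nash equilibrium* if no player can gain more than $\epsilon$ by deviating. Our upper bounds are for the first notion, and our lower bounds are for the second, weaker one. Throughout, $0<\epsilon\le1$.

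An *update* inserts, deletes or changes one edge, respecting the normalization. With $|A-A'|:=\sum_{u,v}|A^{u,v}-A'^{u,v}|$, one update has $|A-A'|\le4$. A *move* is one change of one player's mixed strategy. The initial profile is not charged for. We need the following existence theorem.

**Proposition 1** [18] *Suppose that finitely many players choose from nonempty compact convex subsets of Euclidean spaces, and that each payoff is continuous, and concave in its owner's choice. Then there is an equilibrium.*

## 2 Main Result

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold.*

*(a) An $\epsilon$-Nash equilibrium can be maintained online through any $T$ updates with at most $CT\epsilon^{-2}\log^2n$ moves.*

*(b) The same can be done with at most $K T(\log n)^{2-\epsilon/(16m)}$ moves, where $K$ depends only on $\epsilon$ and $m$.*

*(c) If $n^{-1/3}\le\epsilon\le\epsilon_0$, then there are arbitrarily long sequences of updates, on networks with $n$ players, two actions each and degree at most $\epsilon^{-C}$, along which every sequence of $\epsilon$-approximate Nash equilibria makes on average at least*

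$$c\,\epsilon^{-2}(\log n)^{2-C\epsilon^{1/12}}$$

*moves per update.*

Parts (a) and (c) match up to a constant factor when $\epsilon\le(\log\log n)^{-12}$. Part (b) shows that for constant $\epsilon$ some loss in the exponent of (c) is unavoidable.

*Proof of Theorem 2, parts (a) and (b):* To repair an equilibrium, we charge the players for leaving their old strategies.

**Lemma 1.** *Let $x$ be a $\delta$-Nash equilibrium of $A$, let $A'$ be another network, and let $\eta>0$. Then $A'$ has a $(\delta+2\eta)$-Nash equilibrium $y$ with $\|y-x\|_1\le|A'-A|/\eta$.*

*Proof of Lemma 1:* Give each action used in $x$ a bonus equal to its shortfall from a best response, and give the other actions none. The vector $e$ of bonuses has entries in $[0,\delta]$, and $x_u$ is a best response to $(Ax+e)_u$.

By Proposition 1, the game in which $u$ receives $y_u^{\mathrm T}(A'y+e)_u-\eta\|y_u-x_u\|_1$ has an equilibrium $y$. By the optimality conditions, $y_u$ is a best response to $(A'y+e-\eta\sigma)_u$ for some $\sigma$ with $\|\sigma\|_\infty\le1$. Hence $y$ is a $(\delta+2\eta)$-Nash equilibrium of $A'$.

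Each player could have stayed at $x_u$, so $(y-x)^{\mathrm T}(A'y+e)\ge\eta\|y-x\|_1$. Also $(y-x)^{\mathrm T}(Ax+e)\le0$. Subtracting, and using skew-symmetry,

$$\eta\|y-x\|_1\le(y-x)^{\mathrm T}(A'y-Ax)=y^{\mathrm T}(A'-A)x\le|A'-A|.\tag{2}$$

■

Next we convert distance traveled into moves. The auxiliary vectors $y^t$ below matter only for part (b); elsewhere we take $y^t=x^t$.

**Lemma 2.** *Let $0<\kappa\le1$. For $t=0,\dots,T$, let $x^t$ be a $\delta$-Nash equilibrium of $A^t$, and let $y^t$ be a vector with $\|y^t_u-x^t_u\|_1\le\kappa/4$ for all $u$. Given the $x^t$ online, we can maintain a $(\delta+4\kappa)$-Nash equilibrium, starting at $x^0$, with at most*

$$\frac4\kappa\sum_{t=1}^T\left(\|y^t-y^{t-1}\|_1+|A^t-A^{t-1}|\right)$$

*moves.*

*Proof of Lemma 2:* Player $u$ plays $x_u^\tau$, where $\tau$ is the last time she was refreshed (initially $0$). She is refreshed at time $t$ if

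$$\|x^t_u-x^\tau_u\|_1>\kappa\quad\text{or}\quad\|(A^tx^t-A^\tau x^\tau)_u\|_\infty>\kappa .$$

Afterwards every player $v$ is within $\kappa$ of $x_v^t$. By (1), the payoffs that $u$ really faces are within $\kappa$ of $(A^tx^t)_u$, and so within $2\kappa$ of $(A^\tau x^\tau)_u$. Thus the profile is a $(\delta+4\kappa)$-Nash equilibrium.

Between two refreshes of $u$, either $y_u$ travels more than $\kappa/2$ in $\ell_1$, or $(Ay)_u$ does so in $\ell_\infty$. By (1), the total travel of both kinds at step $t$ is at most $2\|y^t-y^{t-1}\|_1+\frac54|A^t-A^{t-1}|$. ■

Errors add up along a chain of repairs, so we keep the chains short. Let $L=\lceil\log_2n\rceil$. For $t\ge1$, let $t^-=t-2^j$, where $j\le L$ is as large as possible with $2^j$ dividing $t$. At most $L$ steps $t\mapsto t^-$ lead from any $t$ to a multiple of $2^L$. The order $0,1,\dots,T$ is a depth-first order of the tree in which $t^-$ is the parent of $t$. Therefore, for any vectors $y^t$,

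$$\sum_{t=1}^T\|y^t-y^{t-1}\|_1\le2\sum_{t=1}^T\|y^t-y^{t^-}\|_1,\qquad\text{and}\qquad\sum_{t=1}^T(t-t^-)\le(L+1)T.\tag{3}$$

For part (a), take $\eta=\epsilon/(4L)$. If $2^L$ divides $t$, let $x^t$ be an exact equilibrium of $A^t$. Otherwise obtain $x^t$ from $x^{t^-}$ by Lemma 1. Every $x^t$ is an $\epsilon/2$-Nash equilibrium. Moreover $\|x^t-x^{t^-}\|_1\le4(t-t^-)/\eta$; at multiples of $2^L$ this holds because any two profiles are within $2n$. By (3) the total travel is $O(TL^2/\epsilon)$, and Lemma 2 with $\kappa=\epsilon/8$ gives (a).

For part (b), write $\|y\|_{(p)}=(\sum_u\|y_u\|_2^p)^{1/p}$.

**Lemma 3.** *Let $0<\lambda\le1$, $\gamma=\lambda/(2m^2)$ and $B=(1-\gamma\lambda)I+\gamma A$. Let $\theta=\lambda/(8m)$ and $p=2/(1+\theta)\le2-\theta$. Then the operator norms satisfy $\|A\|_{(2)}\le m$, $\|B\|_{(2)}\le\exp(-\gamma\lambda/2)$ and $\|B\|_{(p)}\le\exp(-\gamma\lambda/4)$.*

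*Proof of Lemma 3:* The block $A^{u,v}$ has spectral norm at most $m|A^{u,v}|$. So $\|A\|_{(1)}\le m$, and $\|A\|_{(2)}\le m$ by Schur's test. Hence $\|B\|_{(1)}\le\exp(\gamma m)$. By skew-symmetry, $\|B\|_{(2)}^2\le(1-\gamma\lambda)^2+\gamma^2m^2\le1-\gamma\lambda$. These bounds also hold for complex vectors. The Riesz–Thorin theorem for mixed norms [3] states that $\|B\|_{(p)}\le\|B\|_{(1)}^\theta\|B\|_{(2)}^{1-\theta}$ when $1/p=\theta+(1-\theta)/2$, and this gives the last claim. ■

Take $\lambda=\epsilon/2$ and $\kappa=\epsilon/8$. Let $\Pi$ project each block onto its simplex; this map is nonexpansive in $\|\cdot\|_{(p)}$. Let $x^t$ be the fixed point of $x\mapsto\Pi(B^tx)$, where $B^t$ is built from $A^t$. Then $x^t_u$ is a best response to $(A^tx^t-\lambda x^t)_u$, so $x^t$ is a $\lambda$-Nash equilibrium. Furthermore,

$$\|x^t-x^\tau\|_{(p)}\le\exp(-\gamma\lambda/4)\,\|x^t-x^\tau\|_{(p)}+\gamma\|(A^t-A^\tau)x^\tau\|_{(p)} .$$

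The last vector has at most $2|t-\tau|$ nonzero blocks, each of length at most $2\sqrt m$. So $\|x^t-x^\tau\|_{(p)}^p\le K'|t-\tau|$, with $K'$ depending only on $\epsilon$ and $m$.

Put $\zeta=\kappa/(4L\sqrt m)$. If $2^L$ divides $t$, let $y^t=x^t$. Otherwise let $y^t$ be $y^{t^-}$ plus those blocks of $x^t-x^{t^-}$ whose Euclidean length exceeds $\zeta$. Then $\|y_u^t-x_u^t\|_1\le L\sqrt m\,\zeta=\kappa/4$, and

$$\|y^t-y^{t^-}\|_1\le\max\{2,\sqrt m\,K'\zeta^{1-p}\}\,(t-t^-).$$

By (3) and Lemma 2 there are $O(TL^p)$ moves, with a constant depending only on $\epsilon$ and $m$. ■

## 3 The Lower Bound

*Proof of Theorem 2, part (c):* The plan is as follows. The updates switch on $N$ inputs from left to right. An operator of Euclidean norm $1$, such as the Hilbert transform, can turn this moving step into a moving peak of height about $\log N$, or equivalently into $\log^2N$ peaks of height $1$. Each unit peak can in turn disturb $1/\epsilon^2$ players.

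There are two obstacles. Since stakes are bounded, we need many layers of players, and each layer may err; so we design a circuit that corrects its own errors. And since the edges are zero-sum, every gate pushes back on its inputs; so we add players who cancel this reaction.

We allow the total stakes of a player to be any absolute constant. Rescaling at the end changes $\epsilon$ by a constant factor. The *incentive* of a player with actions $0,1$ is the payoff of action $1$ minus that of action $0$. We write $\mathrm{clip}(a)=\min\{1,\max\{0,a\}\}$.

*Spreading a peak.* We begin with the example from the introduction.

**Lemma 4.** *Let $\epsilon\le1/200$. To a player with actions $0,1$ we can attach a tree of $O(\epsilon^{-2})$ two-action players, with bounded degrees and stakes, such that:*

*(i) in every $\epsilon$-approximate Nash equilibrium, the tree changes her incentive by at most $1/50$;*

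*(ii) if her probability $z$ of playing $1$ differs by at least $1/2$ between two such equilibria, then $\Omega(\epsilon^{-2})$ players of the tree have different strategies in the two.*

*The rest of the network is arbitrary, and may differ between the two equilibria.*

*Proof of Lemma 4:* Let $D$ be the largest integer with $2^{D+1}\epsilon\le1/100$. At each node $v$ of the complete $4$-ary tree of depth $D$, put two players with actions $\pm1$. We denote both the players and their expected actions by $x_v$ and $p_v$. Let $x_{v'}$ be the $x$-player at the parent of $v$, with $x_{v'}=z$ at the root. Player $p_v$ pays $p_vx_v$ to $x_v$, and receives $p_vx_{v'}/2$ from $x_{v'}$.

Fix $v$. Put $a=x_{v'}/2$ and $q=\frac12\sum_wp_w$, where $w$ ranges over the children of $v$. The two players at $v$ earn $p_v(a-x_v)$ and $x_v(p_v-q)$. The sum of what they can gain by deviating is

$$|a-x_v|+|p_v-q|-q(a-x_v)-a(p_v-q)\le2\epsilon .$$

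Always $|a|\le\frac12$. If also $|q|\le\frac12$, it follows that

$$|a-x_v|+|p_v-q|\le4\epsilon .\tag{4}$$

At a leaf $q=0$. By induction on the height $i$ of $v$, (4) holds and $|p_v|\le4\epsilon(2^{i+1}-1)\le1/25$. This gives (i). Reading (4) from the root down, we find that each of the $4^D$ leaves has $|x_v-z/2^{D+1}|\le8\epsilon$. A change of $1/2$ in $z$ changes $z/2^{D+1}$ by at least $50\epsilon$, which gives (ii). ■

*Simulating a circuit.* A *staircase* with $k$ ramps is a function

$$\phi(a)=\phi_0+\sum_{j=1}^k\lambda_j\,\mathrm{clip}\big((a-a_j)/\lambda_j\big),$$

where the ramps $[a_j,a_j+\lambda_j]$ do not overlap. Its slopes are $0$ and $1$. A *team* for $\phi$ consists of $k$ players with actions $0,1$. If member $j$ plays $1$ with probability $\xi_j$, the *level* of the team is $\phi_0+\sum_j\lambda_j\xi_j$, which lies in the range of $\phi$. Recall that $W$ is a *partial isometry* if $W^{\mathrm T}W$ is a projection.

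**Lemma 5.** *Let $W$ be a square partial isometry with absolute row and column sums $O(1)$, and let $b$ be a vector with entries $O(1)$. For each index $v$, let $\phi_v$ be a staircase with range in $[-1,1]$ and at most two ramps, lying in $[-2,2]$. Then there is a two-action network, with total stakes $O(1)$ per player, containing a team for each $\phi_v$, such that in every $\epsilon$-approximate Nash equilibrium the levels $z_v$ of these teams satisfy*

$$|z_v-\phi_v((Wz+b)_v)|=O(\epsilon^{1/3}).$$

*There are $O(\epsilon^{-1/3})$ players per index. The degrees are polynomial in $1/\epsilon$ and in the largest number of nonzero entries in a row or column of $W$. The entry $b_v$ affects only one edge per member of team $v$.*

*Proof of Lemma 5:* Say that a team for $\phi$ *feels the field* $g$ if member $j$ has incentive $\lambda_j(g-\theta_j)$, where $\theta_j=a_j-\phi(a_j)$. We claim that at equilibrium its level $w$ satisfies

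$$|w-\phi(w+g)|\le\sqrt{k\epsilon}.\tag{5}$$

Put $a=w+g$, $w^*=\phi(a)$, $g^*=a-w^*$ and $\xi_j^*=\mathrm{clip}((a-a_j)/\lambda_j)$. The function $a-\phi(a)$ is nondecreasing, and it equals $\theta_j$ on ramp $j$. So $\xi_j^*=1$ if $g^*>\theta_j$, and $\xi^*_j=0$ if $g^*<\theta_j$. Thus

$$\lambda_j(\xi_j^*-\xi_j)(g^*-\theta_j)\ge0,\qquad\text{while}\qquad\lambda_j(\xi_j^*-\xi_j)(g-\theta_j)\le\epsilon$$

by the equilibrium condition. Subtracting and summing gives $(w^*-w)(g-g^*)\le k\epsilon$. Since $g-g^*=w^*-w$, this is (5).

If $S$ is skew-symmetric, we can make teams with level vector $w$ feel the fields $Sw$ plus any constants. Member $j$ of team $v$ receives $\lambda_{v,j}\lambda_{v',j'}S_{v,v'}$ from member $j'$ of team $v'$ when both play $1$. These edges are zero-sum. The constant part of her incentive is paid by a private dummy neighbor with two identical actions.

Now let

$$Q=\frac1{\sqrt2}\begin{pmatrix}I-W\\ I-W^{\mathrm T}W\end{pmatrix},\qquad\text{so that}\qquad Q^{\mathrm T}Q=I-\tfrac12(W+W^{\mathrm T}).$$

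The absolute row and column sums of $Q$ are at most some constant $C_1$. For each row of $Q$ add one more team. Its staircase has $k=\lceil\epsilon^{-1/3}\rceil$ evenly spaced equal ramps in $[-2C_1,2C_1]$ and range $[-C_1,C_1]$, so that it is within $O(1/k)$ of $a/2$ on $[-2C_1,2C_1]$. Call the levels of these teams $y$. Let the $z$-teams and the $y$-teams feel, respectively, the fields

$$\tfrac12(W-W^{\mathrm T})z-Q^{\mathrm T}y+b\qquad\text{and}\qquad Qz .$$

The linear part is skew-symmetric, as required.

By (5), each entry of $y-\frac12(y+Qz)$ is $O(\sqrt{k\epsilon}+1/k)$. So $\|y-Qz\|_\infty=O(\epsilon^{1/3})$. The field on the $z$-teams is therefore $Wz-z+b$, up to $O(\epsilon^{1/3})$ in each entry. Applying (5) to these teams proves the estimate, because staircases are $1$-Lipschitz. The other claims are immediate from the construction. ■

*The circuit.* Let $R\ge100$ be an integer and $\alpha=1/(3R^4)$. Put $r_0=100$ and $r_h=\min\{\lceil1.2\,r_{h-1}\rceil,R\}$. At level $h\geq1$ we abbreviate

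$$r=r_h,\qquad s=3r^4,\qquad\Lambda=r/(r-2).$$

Note that $\alpha\le1/s$. Let $I_0=[N_0]$ with $N_0=40000$, and let $I_h=I_{h-1}\times[s]\times[s]\times I_{h-1}$, ordered lexicographically. On arrays indexed by $I_h$, let $P_2$ and $P_3$ be the orthogonal projections that average over the second and the third coordinate. A *line in direction $i$* is a set of indices on which only coordinate $i$ varies.

An *offset* is a number $\beta\in\{0\}\cup[R^{-3},1-R^{-3}]$, and we put $F_\beta=\{-\beta,0,1-\beta\}$. Call $j\in[s]$ *central* if $3r\le j\le s-3r$. Let $\beta_j=j/s$ for central $j$, and $\beta_j=1/2$ otherwise. Thus $\beta_j\in[r^{-3},1-r^{-3}]$.

An *$(F,\tau)$-rounding gate* is a continuous nondecreasing function that equals $f$ on $[f-\tau,f+\tau]$ for each $f\in F$, climbs from each point of $F$ to the next along one ramp of slope $\Lambda$, and is flat elsewhere. It exists whenever distinct points of $F$ are at least $r\tau$ apart, which is the case in both uses below.

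**Definition 1 (Peak Circuit).** *The circuit $\mathcal C_h(\beta)$ has inputs $y$ and outputs indexed by $I_h$. Every output of $\mathcal C_0(\beta)$ is $\mathrm{clip}(2(y_1-y_{N_0})-\frac12)$. For $h\ge1$ the circuit has three stages.*

1. *Split. Form the arrays $P_3y$ and $(I-P_3)y$. Pass each entry of the first through an $(F_\beta,\alpha)$-rounding gate. Pass each entry of the second with third coordinate $j$ through an $(F_{\beta_j},3/s)$-rounding gate.*
2. *Recurse. Apply $\mathcal C_{h-1}(\beta)$ to each line of the first array in direction $1$. Apply $\mathcal C_{h-1}(\beta_j)$ to each line of the second array in direction $4$, where $j$ is its third coordinate. Call the resulting arrays $U$ and $V$.*
3. *Merge. Form $w=\frac12(P_2U+(I-P_2)V)$, and output $\mathrm{clip}(\Lambda(w_t-1/s))$ for each $t\in I_h$.*

The circuit $\mathcal C_H(0)$ has $2H+1$ layers after its inputs. Each layer applies a linear map $M$, and then gates with slopes $0$ and $\Lambda$ (take $\Lambda=2$ at level $0$). In each case $M$ is $\omega$ times a partial isometry: $\omega=1$ for a split, $\omega=\sqrt{2N_0}$ at level $0$, and $\omega=1/2$ for a merge. The value $1/2$ is the source of our gain, and we collect it by making copies of the wires.

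For each layer write $(\omega\Lambda)^{-2}=p/q$, with $p$ an integer and $q=r^2$ (at level $0$, $q=8N_0$). Let $K_{\rm in}$ be the product of $q$ over all layers, and make $K_{\rm in}$ copies of every input. If the preceding layer has $K$ copies of each wire, the present layer gets $Kp/q$. Divide the former copies into groups of $q$ and the latter into groups of $p$, and pair off the groups. Each new copy reads, in place of a wire, the average of that wire's copies in the paired group. The number $K_{\rm out}$ of copies of each output satisfies

$$\frac{K_{\rm out}}{K_{\rm in}}=\frac1{8N_0}\prod_{h=1}^H4\Big(1-\frac2{r_h}\Big)^4\ge\frac{4^H}{8N_0}\exp\Big(-9\sum_{h=1}^H\frac1{r_h}\Big)=\Omega\big(4^H\exp(-9H/R)\big).\tag{6}$$

An *$\alpha$-evaluation* assigns values to all copies, so that each non-input value lies in the range of its gate and is within $\alpha$ of what the gate computes from the values of the preceding layer. A wire is *near* $f$ if all its copies are within $\alpha$ of $f$. The inputs of $\mathcal C_h(\beta)$ form a *step at $t$* if those before $t$ are near $1-\beta$ and those after $t$ are near $-\beta$. Nothing is assumed about input $t$.

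**Lemma 6.** *There are functions $f_h:I_h\to[0,\infty)$, with mean square at most $1/(2r_h^2)$, such that for every offset $\beta$ and every $\alpha$-evaluation of $\mathcal C_h(\beta)$:*

*(i) if all inputs are near $0$, then all outputs are near $0$;*

*(ii) if the inputs form a step at $t$, then every copy of output $t$ is at least $1-f_h(t)-\alpha$.*

*Proof of Lemma 6:* Each bound we use says that all copies of a wire lie in some interval. Such bounds pass to averages, so we may speak as if each wire had one copy. Note that outputs always lie in $[0,1]$.

Let $f_0$ be $1$ at the two ends of $I_0$ and $0$ elsewhere. Its mean square is $2/N_0=1/(2r_0^2)$, and (i) and (ii) hold because $2\alpha\le1/4$. For $h\ge1$ and $t=(t_1,t_2,t_3,t_4)$, put $\bar f=\frac12(f_{h-1}(t_1)+f_{h-1}(t_4))$ and

$$f_h(t)=\begin{cases}\Lambda\max\{0,\bar f-1/r\},&\text{if $t_3$ is central,}\\ 1,&\text{otherwise.}\end{cases}$$

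For uniformly random $t$ the four coordinates are independent. By induction, the mean $\mu$ of $\bar f$ is at most $1/(\sqrt2\,r_{h-1})\le1/r$, and its variance is at most $1/(4r_{h-1}^2)$. Hence $\max\{0,\bar f-1/r\}\le|\bar f-\mu|$. The probability that $t_3$ is not central is at most $2/r^3$. Using $100\le r\le1.21\,r_{h-1}$, we get

$$\mathbb E f_h^2\le\frac2{r^3}+\frac{\Lambda^2}{4r_{h-1}^2}\le\frac{0.04+0.78}{2r^2}\le\frac1{2r^2}.$$

For (i), the entries of $P_3y$ are within $\alpha$ of $0$, and those of $(I-P_3)y$ are within $2\alpha$. Both are rounded to $0$. So the inputs of all subcircuits are near $0$, and by induction $U$ and $V$ have entries in $[0,\alpha]$. Then $w\le\alpha\le1/s$, and the merge gates compute $0$.

For (ii) we may assume that $t_3$ is central. We examine three kinds of lines.

- An entry of $P_3y$ whose first coordinate is not $t_1$ averages inputs on one side of $t$. So after rounding, every line of the first array in direction $1$ is a step at $t_1$. Hence $(P_2U)_t\ge1-f_{h-1}(t_1)-\alpha$.
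- For $i\ne t_4$, let $\chi$ be $1$ if $i<t_4$ and $0$ otherwise. At the index $(t_1,t_2,t_3,i)$, the input is within $\alpha$ of $\chi-\beta$, and $P_3y$ is within $\alpha$ of $(t_3-1+\chi)/s-\beta$. So $(I-P_3)y$ is within $3/s$ of $\chi-\beta_{t_3}$. After rounding, this line is a step at $t_4$ for $\mathcal C_{h-1}(\beta_{t_3})$. Hence $V_t\ge1-f_{h-1}(t_4)-\alpha$.
- For $j\ne t_2$, the line $(t_1,j,t_3,\cdot)$ of $(I-P_3)y$ involves only inputs on one side of $t$. Its entries are within $2\alpha$ of $0$ and are rounded to $0$. By (i), $V\le\alpha$ on this line. Hence $(P_2V)_t\le1/s+\alpha$.

Together these give $w_t\ge1-\bar f-2/s$. Since $3/s\le1/r$ and $\Lambda(1-2/r)=1$,

$$\Lambda(w_t-1/s)\ge\Lambda(1-\bar f-1/r)=1-\Lambda(\bar f-1/r).$$

So the gate computes at least $1-f_h(t)$. ■

*The updates.* We apply Lemma 5 to $\mathcal C_H(0)$, with one index for each copy of each wire. A gate $\phi$ becomes the staircase $a\mapsto\phi(a/\Lambda)$, with $b_v=0$. An input gets the staircase $\mathrm{clip}$, a zero row in $W$, and $b_v\in\{0,1\}$.

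The block of $W$ from one layer to the next is a direct sum of copies of $\Lambda M\otimes J/q$, where $J$ is the $p\times q$ all-ones matrix. Now $J/q$ is $\sqrt{p/q}$ times a partial isometry, and $\Lambda\omega\sqrt{p/q}=1$, so this block is a partial isometry. Each layer feeds only the next, so $W^{\mathrm T}W$ is block diagonal, and $W$ is a partial isometry too. Its absolute row and column sums are $O(1)$, since those of $M$ are and $p/q\le4$. Its rows and columns have $R^{O(1)}$ nonzero entries.

Choose $R=\Theta(\epsilon^{-1/12})$ so that the error in Lemma 5 is at most $\alpha$; for small $\epsilon_0$ we have $R\ge100$. The degrees are then polynomial in $1/\epsilon$. Input and output teams are single players. Attach the tree of Lemma 4 to every output player. In any $\epsilon$-approximate Nash equilibrium, the tree acts on her as a change of at most $1/50$ in $b_v$. So the levels become an $\alpha$-evaluation once each output is corrected by at most $\alpha+1/50$, and each input is within $\alpha$ of its $b_v$.

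Let $N=|I_H|$. Start with $b=0$. Raise the input entries of $b$ to $1$ one at a time, in the order of $I_H$, and then lower them all again. This cycle has $2NK_{\rm in}$ updates, and it can be repeated at will.

At the start of a cycle, every output player has $z\le2\alpha+1/50$, by Lemma 6(i). By Markov's inequality, at least half of the indices $t$ have $f_H(t)\le1/4$. For each of them the inputs form a step at $t$ at some moment, and then all $K_{\rm out}$ players of output $t$ have $z\ge3/4-2\alpha-1/50$. By Lemma 4, each of their trees makes $\Omega(\epsilon^{-2})$ moves during the cycle. By (6), the number of moves per update is

$$\Omega\big(\epsilon^{-2}K_{\rm out}/K_{\rm in}\big)=\Omega\big(\epsilon^{-2}\,4^H\exp(-9H/R)\big).\tag{7}$$

It remains to count the players. Since $\log r_h=O(h)$, we have $\log|I_h|=2\log|I_{h-1}|+O(h)$, and so $\log N=O(2^H)$. There are at most $2^{H+2}N$ wires, each with $2^{O(H^2)}$ copies. So there are at most $2^{O(2^H)}\epsilon^{-2}$ players. Because $\epsilon^{-2}\le n^{2/3}$ and $n\geq\epsilon_0^{-3}$, we can take $H\geq1$ with $2^H=\Theta(\log n)$, and pad with isolated players. Then (7) is the bound claimed. ■

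## 4 Two Consequences

The lemmas above also settle the cost of one shock.

**Theorem 3.** *Let $x$ be a $\delta$-Nash equilibrium of $A$, and let $A'$ differ from $A$ on $k$ edges. Then $A'$ has a $(\delta+\epsilon)$-Nash equilibrium that differs from $x$ at $O(k/\epsilon^2)$ players. For all small $\epsilon$ this is optimal, even with $\delta=0$, two actions per player and bounded degree.*

*Proof.* Apply Lemma 1 with $\eta=\epsilon/4$, and then Lemma 2 with $T=1$ and $\kappa=\epsilon/8$.

For optimality, attach the tree of Lemma 4 to a player who gets incentive $-1$ from a dummy neighbor, and change this incentive to $+1$. Her probability of playing $1$ goes from at most $2\epsilon$ to at least $1-2\epsilon$, so $\Omega(\epsilon^{-2})$ players move. Take $k$ disjoint copies and rescale. ■

So far we have counted moves and ignored the work of finding them. That work can also be done without looking at most of the network.

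**Theorem 4.** *On networks of degree at most $d$, a deterministic algorithm maintains an $\epsilon$-Nash equilibrium with $O(\epsilon^{-2}\log^2n)$ moves and $\mathrm{poly}(d,m,1/\epsilon,\log n)$ arithmetic operations per update, both amortized. Its preprocessing takes $n\cdot\mathrm{poly}(d,m,1/\epsilon,\log n)$ operations.*

*Proof.* We first make Lemma 1 algorithmic. In its setting, let $\eta\le1$, and suppose that we are given a list of $k\geq1$ players containing the endpoints of all changed edges. Build $B$ from $A'$ as in Lemma 3, with $\lambda=\eta$. Define $\Psi(y)_u$ to be the mixed strategy $w$ that minimizes

$$\gamma\eta\|w-x_u\|_1+\tfrac12\|w-(By+\gamma e+\gamma\eta x)_u\|_2^2 .$$

This separable piecewise quadratic problem is solved by sorting the breakpoints of its one Lagrange multiplier. Thus $\Psi(y)_u$, including $e_u$, costs $\mathrm{poly}(d,m)$ operations. The optimality conditions say that $y'=\Psi(y)$ exactly when every $y'_u$ is a best response to

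$$\big(A'y+e-\eta(y-x)-(y'-y)/\gamma-\eta\sigma\big)_u\tag{8}$$

for some subgradient $\sigma_u$ of $\|\cdot\|_1$ at $y'_u-x_u$.

Proximal maps are nonexpansive, so by Lemma 3 the map $\Psi$ contracts Euclidean distances by a factor $\exp(-\gamma\eta/2)$. By (8), its fixed point $y^*$ satisfies $(y^*-x)^{\mathrm T}(A'y^*+e)\ge\eta\|y^*-x\|_1$. As in (2), it follows that $\|y^*-x\|_1\le|A'-A|/\eta\le2k/\eta$.

Iterate $\Psi$ from $x$ for $J=O(m^2\eta^{-2}\log(nm/\eta))$ steps, and let $y'$ be the last iterate. For a suitable constant in $J$, we have $\|y'-y^*\|_1\le1$, and the vector (8) of the last step is within $3\eta$ of $A'y'+e$ in every entry. So $y'$ is a $(\delta+6\eta)$-Nash equilibrium, and $\|y'-x\|_1\le|A'-A|/\eta+1$.

The iteration is local. Suppose that $u$ is not listed, that $y_u=x_u$, and that $\|(A'(y-x))_u\|_\infty\le\eta$. Taking $y'_u=x_u$ and $\eta\sigma_u=(A'(y-x))_u$ turns (8) into $(Ax+e)_u$, so $\Psi(y)_u=x_u$. Every iterate $y$ has

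$$\|y-x\|_2^2\le4\|y^*-x\|_2^2\le4\|y^*-x\|_1\le8k/\eta .$$

Hence at most $8m^2k/\eta^3$ players have $\|(A'(y-x))_u\|_\infty>\eta$ in any one step, and at most $k+8Jm^2k/\eta^3$ players ever leave $x$. In each step we need to process only the listed players, those who have left $x$, and the neighbors of the latter. A repair therefore costs $k\cdot\mathrm{poly}(d,m,1/\eta,\log n)$.

Now follow the proof of Theorem 2(a) with $\eta=\epsilon/(12(L+1))$. Keep a log of the updates, and a stack of the changes made by the repairs. At time $t$, undo repairs until $x^{t^-}$ is restored, and repair it with $k\le2(t-t^-)$. When $2^L$ divides $t$, clear the stack and instead repair an arbitrary profile, viewed as an exact equilibrium of the empty network, with $k=n$. By (3) the total work is as claimed. Finally, the test in Lemma 2 needs to be repeated only at the endpoints of the update, at players with $x_u^t\ne x_u^{t-1}$, and at their neighbors. ■

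## 5 Discussion

We have counted every revision as one move, however small it is. If we measure $\ell_1$ distance instead, the proofs of Theorem 2(a) and (c) give the same bounds with $\epsilon^{-1}$ in place of $\epsilon^{-2}$, since each leaf in Lemma 4 travels $\Omega(\epsilon)$. So the squared logarithm does not depend on this choice.

Several questions remain. For constant $\epsilon$ and two actions, the exponent of $\log n$ falls short of $2$ by an amount between $\Omega(\epsilon)$ and $O(\epsilon^{1/12})$. What is the true order? Our bounds for sequences are amortized; can every single update be handled with polylogarithmically many moves? And the network of Section 3 is carefully engineered. Is the long-run cost bounded on grids, or on trees?

Finally, our repairs are scheduled centrally. Suppose instead that the players face a fixed switching cost $\epsilon$ per unit of $\ell_1$ distance, and after each update settle into an equilibrium of the game with that cost. They are then always in a $2\epsilon$-Nash equilibrium, so our lower bound applies to them. We do not know whether, left to themselves, they come close to the upper bound.
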